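# The minimax separation for counting Gaussian mixture components with arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far apart must the components of a Gaussian mixture be before their number can be estimated? We study this question when every component has its own unknown covariance matrix, with no bound on its eigenvalues. Consider $n$ observations in dimension $p$ from $K$ clusters of size at least $m$, and let $\Delta^2$ be eight times the smallest Bhattacharyya distance between two components. For $m$ between $Kp$ (times logarithmic factors) and $p^2$, we prove that the minimax separation for estimating $K$ is, up to absolute constants,
$$\Delta^2\asymp \log(en/m)+p\sqrt{\log(en/m)/m}.$$
The number of components may grow and the clusters may be severely imbalanced. The result covers samples far too small to estimate the components themselves. For $m\le p/10$, no separation suffices. The optimal estimator minimises a debiased determinant criterion by exhaustive search. Its analysis rests on an exact formula for the exponential moments of this criterion on a sample that mixes different Gaussians.

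## 1 Introduction

Groups in unlabelled data differ in spread and orientation as well as in location. Two classes of patients may have the same average measurements and different correlations. Model-based clustering therefore gives each Gaussian component its own covariance matrix, and the first task is to decide how many components there are.

When the number $K$ is known, the separation needed for clustering is well understood for isotropic components [1, 2]. Davis, Díaz and Wang [3] treat an unknown common covariance. Chen and Zhang [4] find the optimal error for unequal covariances in bounded dimension. For general mixtures, density estimation takes about $Kp^2$ observations [5], and the clustering algorithms of [6, 7] use a sample of size $p$ raised to a power that grows with $K$.

For estimating $K$, classical consistency results keep the mixture fixed [8]. Verzelen and Arias-Castro [9] test one component against two with a shared covariance. Qing [10] gives an explicit separation condition for identity covariance, allowing many and imbalanced clusters. Liu and Zhang [11] and Gassiat and Naulet [12] obtain minimax results for a known common covariance. The paper [10] ends by asking for the separation condition, and its minimax lower bound, when the covariances are unknown or non-spherical. We know of no such result for unequal covariances in growing dimension.

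This paper answers that question in the high-dimensional range. The contributions are the following.

- **An estimator for the general model.** It is affine invariant and needs no condition number, no independence of the centres and no balance between clusters.
- **The minimax separation.** Upper and lower bounds match up to absolute constants in the sample size, the dimension, the number of components and the imbalance. The least favourable mixtures have identical centres.
- **An exact moment formula.** Exponential moments of the maximised Gaussian likelihood of a mixed sample are expressed through Hellinger affinities of matrix $t$ laws. This controls classes that take only a few points from each of many clusters.

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 describes what remains open. The proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $S\subset[n]$, $\bar x_S$ and $\widehat\Sigma_S$ are the sample mean and covariance, with divisor $|S|$. The standard Wishart law is $W_p(\nu)$. The letters $c,C$ denote positive absolute constants that may change between lines. They do not depend on two further absolute constants: a sufficiently large integer $A$, and $C_0$, which is sufficiently large given $A$.

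## 2 Gaussian mixture model

We observe independent vectors
$$x_i\sim f_{z_i},\quad i\in[n],\qquad f_k=\mathcal N(\mu_k,\Sigma_k),\quad k\in[K].$$
The labels, the centres, the positive definite matrices $\Sigma_k$ and $K$ are unknown. Each cluster $C_k=\{i:z_i=k\}$ has at least $m$ elements. With the balance parameter $\beta$ of [10], $m=\beta n/K$.

Two components can differ through their centres or their covariances. Put
$$D_{kl}=(\mu_k-\mu_l)^\top(\Sigma_k+\Sigma_l)^{-1}(\mu_k-\mu_l),\qquad J_{kl}=\log\frac{\det\{(\Sigma_k+\Sigma_l)/2\}}{\sqrt{\det\Sigma_k\det\Sigma_l}},$$
$$\Delta^2=\min_{k\ne l}\Big(-8\log\int\sqrt{f_kf_l}\Big)=\min_{k\ne l}\,(2D_{kl}+4J_{kl}),$$
with $\Delta=\infty$ if $K=1$. For identity covariances, $\Delta$ is the smallest distance between centres, as in [10]. Finally, set
$$L=\log\frac{en}{m},\qquad \psi=L+p\sqrt{\frac Lm},\qquad \gamma=A\psi,\qquad q=p+\lceil\log n\rceil .$$

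## 3 Debiased determinant algorithm

We start from the determinant criterion of Scott and Symons [13], with an entropy penalty as in ICL [14]. Fitting a Gaussian to one class inflates the log-likelihood by about $p^2/4$, which can far exceed the signal $m\psi$. We remove this bias exactly. Let
$$h(x)=\sum_{l=1}^p\Big\{(\log\Gamma)'\Big(\frac{x-l}2\Big)-\log\frac x2\Big\},$$
so that $h(s)$ is the mean of $\log\det\widehat\Sigma$ for $s$ standard Gaussian vectors. For a partition $\mathcal S=(S_a)$ of $[n]$, define
$$\mathrm{Crit}(\mathcal S)=\sum_a\frac{|S_a|}2\big\{\log\det\widehat\Sigma_{S_a}-h(|S_a|)\big\}+\frac{\sqrt A\,\psi}{L}\,\mathrm{pen}(\mathcal S),$$
$$\mathrm{pen}(\mathcal S)=\sum_a\Big\{mL+|S_a|\log\frac n{|S_a|}\Big\}.$$

Merging two clusters with the same covariance raises the log-determinant only by about $\log D_{kl}$. We therefore also test each class for gaps.

Fix an integer $1\le\bar K\le n/m$. A *seed* is a subset of $[n]$ of size $Aq$. Given between $2$ and $\bar K$ disjoint seeds $T_a$, with sample means $\bar x_a$ and covariances $\widehat\Sigma_a$, put
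$$g_{ab}(x)=\frac{(\bar x_b-\bar x_a)^\top(\widehat\Sigma_a+\widehat\Sigma_b)^{-1}(x-\bar x_a)}{(\bar x_b-\bar x_a)^\top(\widehat\Sigma_a+\widehat\Sigma_b)^{-1}(\bar x_b-\bar x_a)},\qquad Q_a(r)=\Big\{x:\max_{b\ne a}|g_{ab}(x)|<r\Big\}.$$
Each $Q_a(r)$ is convex and symmetric about $\bar x_a$. Since $g_{ab}+g_{ba}=1$, the sets $Q_a(1/2)$ are disjoint.

For $S\subset[n]$, let $S'=S\setminus\bigcup_aT_a$. Let $M_a(r)$ count the points of $S'$ in $Q_a(r)$, and let $M_0(r)$ count those in none of these sets. Put
$$M_*=\min_a\sum_{b\ne a}M_b(1/4),\qquad r_0^2=\sqrt A\,L/\gamma\le A^{-1/2},$$
where $a,b$ index the seeds. We say that $S$ *has a gap* if, for some family of seeds,
$$M_0(r_0)\le |S'|/4\qquad\text{and}\qquad M_*\ge M_0(1/4)+\frac m{8\gamma}.\tag{1}$$

> **Algorithm 1: debiased determinant selection**
>
> *Input:* the data, $m$ and $\bar K$.
>
> 1. List the partitions whose classes all have at least $m$ elements and no gap.
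> 2. Choose one that minimises $\mathrm{Crit}$.
> 3. Return its number of classes $\widehat K$, or $1$ if the list is empty.

The use of seeds follows the sample compression idea of [5]. Treating mean and covariance separation by different arguments goes back at least to [6, 7].

## 4 Theoretical analysis

The condition $\Delta^2\ge6\gamma$ implies
$$\max(D_{kl},J_{kl})\ge\gamma\qquad\text{for all }k\neq l.\tag{2}$$

The *dominant* cluster of a set $S$ is the one most represented in it, with ties broken by index. The *impurity* $u(S)$ is the number of other points in $S$. Call $S$ *regular* if $u(S)\le m/\gamma$, or if $S$ contains at least $u(S)/12$ disjoint pairs $\{i,i'\}$ with $J_{z_iz_{i'}}\ge\gamma$. These notions do not depend on the data.

Define the centred log-likelihood ratio
$$Z(S)=-\frac{|S|}2\big\{\log\det\widehat\Sigma_S-h(|S|)+p\log(2\pi e)\big\}-\sum_{i\in S}\log f_{z_i}(x_i),\qquad Z(\emptyset)=0.$$
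The first lemma shows that a regular set pays for each impure point.

**Lemma 1.** *Assume (2) and $m\ge C_0q$, and let $\theta=L/(1000\psi)$. Let $S$ be regular, with $|S|\ge m$ and dominant cluster $C_k$.*

*(a) $\log\mathbb Ee^{\theta Z(S)}\le CLm-cAL\,u(S)$.*

*(b) If $u(S)\le m/2$, then $\log\mathbb Ee^{\theta\{Z(S)-Z(S\cap C_k)\}}\le(C-cA)L\,u(S)$.*

*Moreover, for every cluster $C_k$:*

*(c) $\log\mathbb Ee^{-\theta Z(C_k)}\le CLm$.*

*(d) If $S^\circ\subset C_k$ and $|C_k\setminus S^\circ|\le m/2$, then $\log\mathbb Ee^{-\theta\{Z(C_k)-Z(S^\circ)\}}\le CL\,|C_k\setminus S^\circ|$.*

Parts (b) and (d) charge only the points that move. This is what avoids a loss of $\sqrt K$ in the final rate. The second lemma removes the irregular sets.

**Lemma 2.** *Assume (2), $K\le\bar K$ and*
$$m\ge C_0\,\bar K\,q\,L\log(e+n/q).\tag{3}$$
*With probability at least $1-1/(2n)$, no cluster has a gap, and every irregular set of size at least $m$ has one.*

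**Theorem 1.** *Assume one of the following.*

*(i) $K\le\bar K$, condition (3) holds, and $\Delta^2\ge6A\psi$.*

*(ii) $K$ is arbitrary, $m\ge C_0q$, all $J_{kl}\ge A\psi$, and the algorithm is run with $\bar K=1$, so that the gap test is void.*

*Then, with probability at least $1-1/n$, Algorithm 1 returns $\widehat K=K$ and its partition misclassifies fewer than $m/100$ observations.*

### 4.1 Why the conditions are necessary

**Theorem 2.** *Let $2m\le n$. In each case below, every estimator of $K$ errs with probability at least $0.4$ on some mixture with $K\le2$, clusters of size at least $m$, all centres zero, and the stated separation.*

*(a) $p\ge4$ and $\max(p,L^3)\le m\le p^2$, with $\Delta^2\ge c\psi$ and all covariance eigenvalues in $[1/2,3/2]$.*

*(b) $m\le p/10$, with $\Delta$ larger than any prescribed number.*

Adding $K-1$ remote clusters of size $m$ to both hypotheses gives the same bounds for $K$ against $K+1$ whenever $(K+1)m\le n/2$.

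Let $\Delta_*$ be the infimum of those $\delta$ for which some estimator has error probability at most $1/3$ on all mixtures with $K\le\bar K$, clusters of size at least $m$ and $\Delta\ge\delta$. Condition (3) and $m\le p^2$ imply the other requirements of Theorem 2(a), so we obtain the main result.

**Corollary 1.** *If $2\le\bar K\le n/m$, condition (3) holds and $m\le p^2$, then*
$$\Delta_*^2\asymp\log\frac{en}m+p\sqrt{\frac{\log(en/m)}m}.$$

With $m=\beta n/K$, the rate reads
$$\log\frac{eK}\beta+p\sqrt{\frac{K\log(eK/\beta)}{\beta n}}.$$
For fixed $K$ and $\beta$, it is $p/\sqrt n$ on the whole range $p\lesssim n\lesssim p^2$. Estimating a single Gaussian in total variation takes about $p^2$ observations [5]. The components can therefore be counted long before any of them can be estimated, even with the labels given.

## 5 Conclusion

We have determined the separation needed to count Gaussian components with arbitrary covariances when the smallest cluster has between roughly $Kp$ and $p^2$ points. Three questions remain.

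First, Algorithm 1 takes exponential time, and we report no experiments. Even for two components with a common covariance, [3] gives evidence of a computational barrier when $n\ll p^2$.

Second, we do not know whether the factor $\bar K$ and the logarithms in (3) are needed. They come only from the gap test.

Third, Theorem 1 remains valid for $m>p^2$, but we do not claim that it is sharp there. Overlapping components can then become countable, as [12] shows for identity covariance.

## Appendix A. Technical proofs

We use the following known facts.

**(F1)** [15] Let $W\sim W_p(x-1)$ with real $x>p$, and put $\mathcal G(x)=\prod_{l=1}^p\Gamma((x-l)/2)$. For $M\succeq0$ and $x+2\alpha>p$,
$$\mathbb Ee^{-\operatorname{tr}(MW)/2}=\det(I+M)^{-(x-1)/2},\qquad \mathbb E(\det W)^\alpha=2^{p\alpha}\,\frac{\mathcal G(x+2\alpha)}{\mathcal G(x)}.$$
Weighting the law of $W$ by $(\det W)^\alpha$ gives $W_p(x+2\alpha-1)$.

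**(F2)** [16] The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** [17] If $P$ is a log-concave probability measure and $Q$ is a symmetric convex set with $P(Q)\le1/2$, then $P(tQ)\le CtP(Q)$ for $0\le t\le1$.

**(F4)** [18] If $P=\mathcal N(0,I)$ and $P(Q)\ge1/2$, the complement of the $R$-neighbourhood of $Q$ has measure at most $e^{-R^2/2}\{1-P(Q)\}$. This follows from Gaussian isoperimetry.

**(F5)** [19] Under Haar measure on $SO(p)$, $p\ge4$, a function $F$ that is $\ell$-Lipschitz in Frobenius norm satisfies $\log\mathbb Ee^{F-\mathbb EF}\le C\ell^2/p$.

**(F6)** [20, 21] Let $X$ be the overlap of two independent uniform $m$-subsets of $[n]$, and let $\varrho=m/n$. The moment generating function of $X$ is at most that of $\mathrm{Bin}(m,\varrho)$. Consequently, for all real $\xi$,
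$$\log\mathbb Ee^{\xi(X-m\varrho)}\le m\xi^2\min\{C/L,\ \varrho e^{|\xi|}\}.$$

### A.1 An auxiliary lemma

Let $j\ge1$ be an integer and $N\ge100(p+j)$ a real number, and put $v=N-j$. For $(Y,y)\in\mathbb R^{p\times j}\times\mathbb R^j$, set
$$V_k=I_j+Y^\top\Sigma_kY,\qquad R_k=(Y^\top\mu_k+y)^\top V_k^{-1}(Y^\top\mu_k+y),$$
$$\tau_k(Y,y)=\text{const}\cdot(\det\Sigma_k)^{j/2}(\det V_k)^{-N/2}e^{-vR_k/2}.$$
The constant that makes $\tau_k$ a probability density does not depend on $k$. Indeed, $\tau_k$ is the law of
$$Y=\Sigma_k^{-1/2}G\,\Omega^{-1/2},\qquad y\mid Y\sim\mathcal N(-Y^\top\mu_k,V_k/v),\tag{4}$$
where $G$ is a standard Gaussian $p\times j$ matrix independent of $\Omega\sim W_j(N-1-p)$.

**Lemma 3.** *(i) $\int\sqrt{\tau_k\tau_l}\le\exp\{-j(J_{kl}-1)/8\}$.*

*(ii) If $\max(D_{kl},J_{kl})\ge\gamma$ and $j\ge600\gamma$, then $\int\tau_k^{1-1/\gamma}\tau_l^{1/\gamma}\le e^{-cj}$.*

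*Proof.* A common affine transformation of $f_k$ and $f_l$ amounts to a linear change of $(Y,y)$. We may therefore take $f_k=\mathcal N(0,I)$ and $f_l=\mathcal N(\delta,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_i)$. With $\pi_i=(\lambda_i-1)/(\lambda_i+1)$,
$$J_{kl}=\sum_i\phi_i,\qquad \phi_i=\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}=-\tfrac12\log(1-\pi_i^2)\ge\tfrac12\pi_i^2.$$

**Step 1. Reduction of (i) to a Wishart moment.** Exchanging $k$ and $l$ if necessary, assume that $\lambda_1,\dots,\lambda_r\ge1$ and $\sum_{i\le r}\phi_i\ge J_{kl}/2$. Marginalising increases the affinity, so we keep only the first $r$ rows of $Y$. In Steps 1 and 2, $Y,G,\Lambda$ are restricted accordingly.

Put $\nu=N-1-p+r$, $b=\nu/2$ and $B=\Lambda-I\succeq0$. Under $\tau_k$, the density of $Y$ is proportional to $\det(I+Y^\top Y)^{-\nu/2}$. The affinity is thus at most
$$(\det\Lambda)^{j/4}\,\mathbb E\det(I+BP)^{-b/2},\qquad P=Y(I+Y^\top Y)^{-1}Y^\top=GT^{-1}G^\top,$$
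where $T=\Omega+G^\top G\sim W_j(\nu)$.

The joint density of $U=GT^{-1/2}$ and $T$ factorises. Hence $\mathbb E(GG^\top\mid U)=\nu UU^\top=\nu P$. The map $P\mapsto\det(I+BP)^{-b/2}$ is convex on positive semidefinite matrices, so
$$\mathbb E\det(I+BP)^{-b/2}\le\mathbb E\det(I+BGG^\top/\nu)^{-b/2}=\mathbb E\det(I+BW/\nu)^{-j/2},$$
with $W\sim W_r(b)$ independent of $G$. The last two expressions both equal $\mathbb E\exp\{-\operatorname{tr}(B^{1/2}GG^\top B^{1/2}W)/(2\nu)\}$.

**Step 2. Expansion in principal minors.** Let $\mathcal I\subset[r]$ contain each $i$ independently with probability $\pi_i$, and write $\mathcal I_i=\mathcal I\cap[i-1]$. Expanding the determinant and applying Jensen's inequality,
$$\det(I+BW/\nu)=\prod_i\frac{1+\lambda_i}2\cdot\mathbb E_{\mathcal I}\det(W_{\mathcal I}/b)\ge\prod_i\frac{1+\lambda_i}2\cdot\exp\Big\{\sum_i\pi_i\,\mathbb E_{\mathcal I}\log\frac{W_{ii\cdot\mathcal I_i}}b\Big\}.$$
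Here $W_{ii\cdot\mathcal I_i}$ is a Schur complement. Given the leading $(i-1)\times(i-1)$ block of $W$, its law is $\chi^2_{b-|\mathcal I_i|}$.

Since $(\log\Gamma)'(x)\ge\log(x-1)$, for $s\le p$ and $0\le\alpha\le j$ we have
$$\log\mathbb E(\chi^2_{b-s}/b)^{-\alpha/2}\le\alpha(s+\alpha+2)/b.$$
Integrate successively over $i=r,\dots,1$, using Hölder's inequality for each average over $\mathcal I$ and taking $\alpha=j\pi_i$. The logarithm of the affinity is at most
$$-\frac j2\sum_i\phi_i+\frac jb\sum_i\pi_i\Big(\sum_{i'}\pi_{i'}+j\pi_i+2\Big)\le-\frac j2\sum_i\phi_i+\frac jb\Big\{(2p+j)\sum_i\pi_i^2+1\Big\}.$$
As $b\ge8(2p+j)$, this is at most $-\frac j4\sum_{i\le r}\phi_i+\frac j8$, which proves (i).

**Step 3. Proof of (ii).** If $J_{kl}\ge\gamma$, Hölder's inequality bounds the integral by $(\int\sqrt{\tau_k\tau_l})^{2/\gamma}$, and (i) applies.

Otherwise $J_{kl}<\gamma\le D_{kl}$. Let $E$ be the span of the coordinates with $\lambda_i>4$. Then $\dim E\le5\gamma$. Under $\tau_k$, by (4) and (F2), the following hold with probability at least $1-Ce^{-cj}$:
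$$\tfrac N2I\preceq\Omega\preceq2NI,\qquad\|Y\|\le1,\qquad v\|y\|^2\le4j,\qquad\|Y^\top w\|^2\ge\frac j{4N}\|w\|^2\ \text{ on }E+\mathbb R\delta.$$
(For non-integer degrees of freedom, $\Omega$ can be sandwiched between Wishart matrices with integer degrees of freedom differing from its own by at most $j+1$.)

Let $\Lambda_E$ be $\Lambda$ with the entries outside $E$ set to zero. On this event $V_l\preceq5(I+Y^\top\Lambda_EY)$, and therefore
$$5\,\delta^\top YV_l^{-1}Y^\top\delta\ge\min_{w\in E}\big\{\|Y^\top(\delta-w)\|^2+w^\top\Lambda^{-1}w\big\}\ge\frac j{4N}\,\delta^\top(I+\Lambda)^{-1}\delta\ge\frac{j\gamma}{4N}.$$
It follows that $\sqrt{vR_l}\ge\sqrt{j\gamma/40}-2\sqrt j\ge\sqrt{j\gamma/50}$.

Under $\tau_l$ we have $vR_l\sim\chi^2_j$, so the event $\{vR_l\ge j\gamma/50\}$ has probability at most $e^{-cj\gamma}$. Hölder's inequality on this event and on its complement bounds the integral by $e^{-cj}+(Ce^{-cj})^{1-1/\gamma}$. Since $j\ge A$, this proves (ii). ∎

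### A.2 Proof of Lemma 1

From $L\le q\le m/C_0$ and the definition of $\theta$,
$$\theta^2p^2\le mL,\qquad\theta m\ge600\gamma,\qquad\theta\gamma=AL/1000.\tag{5}$$

In each part, write the set as a disjoint union $S^\circ\cup B$, with $|S^\circ|=d$, $|B|=b$ and $s=d+b\ge m$. In (a) and (c), take $S^\circ=\emptyset$ and put $n_*=m$. In (b) and (d), $S^\circ$ is the given subset of $C_k$, so $d\ge m/2$ and $b\le m/2$; put $n_*=b$.

For $\omega>0$, define
$$H(\omega)=\sup_g\Big\{\sum_{S^\circ}\log g(x_i)+\omega\sum_B\log g(x_i)\Big\}-\sup_g\sum_{S^\circ}\log g(x_i)-\omega\sum_B\log f_{z_i}(x_i),$$
where $g$ ranges over Gaussian densities. This is a convex function of $\omega$. Put $\varphi(x)=-xh(x)/2$, $\varphi(0)=0$ and $\bar H(\omega)=H(\omega)-\varphi(s)+\varphi(d)$. Then
$$\bar H(1)=Z(S^\circ\cup B)-Z(S^\circ).$$

Set $t=1/\omega-1$, $v=d+\omega b$ and $N=v/\omega$. Let $W^\circ=d\,\widehat\Sigma_{S^\circ}$. Let $W$ be the scatter matrix about the weighted mean, with weights $w_i=1$ on $S^\circ$ and $w_i=\omega$ on $B$. Then
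$$e^{tH(\omega)}=\det\Big(\frac{2\pi eW}v\Big)^{-tv/2}\det\Big(\frac{2\pi eW^\circ}d\Big)^{td/2}\prod_Bf_{z_i}(x_i)^{\omega-1}.\tag{6}$$
Here and below, factors belonging to $S^\circ$ are omitted when $d=0$.

**Step 1. A sample from one Gaussian.** Suppose that all $s$ points have the same law, which we may take to be standard, and that $|t|\le5\theta$. The last product in (6) changes the law of the points of $B$ to $\mathcal N(0,I/\omega)$. Then $W^\circ\sim W_p(d-1)$ and $W-W^\circ\sim W_p(b)$ are independent. For $d=0$, $W\sim W_p(b-1)$. By (F1),
$$\mathbb Ee^{tH(\omega)}=\omega^{-pb/2}\Big(\frac v{2e}\Big)^{ptv/2}\Big(\frac d{2e}\Big)^{-ptd/2}\frac{\mathcal G(d/\omega)}{\mathcal G(d)}\,\frac{\mathcal G(v)}{\mathcal G(v/\omega)}=:\mathcal M(\omega).$$
The function $\log\mathcal G(x)-\frac{px}2\log\frac x{2e}$ has derivative $-\varphi(x)/x$. Substituting,
$$\log\mathcal M(\omega)=\int_1^{1+t}\{\varphi(vx)-\varphi(dx)\}\,\frac{\mathrm dx}x.$$

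The standard digamma expansions give $|\varphi^{(i)}(x)|\le Cp^2/x^i$ for $i=0,1,2$ and $x\ge4p$. Hence $|\varphi(s)-\varphi(d)|\le Cp^2n_*/m$, and the expression in braces differs from $\varphi(s)-\varphi(d)$ by at most $C|t|p^2n_*/m$. By (5),
$$\log\mathcal M(\omega)-t\{\varphi(s)-\varphi(d)\}\le CLn_*.\tag{7}$$

**Step 2. The exact formula for a mixed sample.** By continuity and (5), we can choose $\omega=1-\epsilon$, with $\epsilon\in[2\theta,3\theta]$, such that $j=tv=\epsilon N$ is an integer. Then $v=N-j$, $j\ge600\gamma$ and $N\ge100(p+j)$.

Insert into (6) the Gaussian integral
$$(\det W)^{-j/2}=\text{const}\cdot\int\exp\Big\{-\frac12\sum_iw_i\|Y^\top x_i+y\|^2\Big\}\,\mathrm dY\,\mathrm dy,$$
and take the expectation inside. Up to constants depending only on $(p,d,b,\omega)$, a point $i\in B$ contributes
$$(\det\Sigma_{z_i})^{\epsilon/2}(\det V_{z_i})^{-1/2}e^{-\omega R_{z_i}/2}\ \propto\ \tau_{z_i}^{1/N}.$$

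The sum over $S^\circ$ equals $\operatorname{tr}(Y^\top W^\circ Y)+d\|Y^\top\bar x_{S^\circ}+y\|^2$, and its two terms are independent. By (F1), this set, together with the factor $(\det W^\circ)^{td/2}$, contributes
$$(\det\Sigma_k)^{td/2}(\det V_k)^{-d/(2\omega)}e^{-dR_k/2}\ \propto\ \tau_k^{d/(\omega N)}.$$
The exponents sum to one, so the case of identical components identifies the constant:
$$\boxed{\ \mathbb Ee^{tH(\omega)}=\mathcal M(\omega)\int\tau_k^{d/(\omega N)}\prod_{i\in B}\tau_{z_i}^{1/N}\ }\tag{8}$$

Every point carries an exponent of at least $1/N$. Let $S=S^\circ\cup B$ be regular, with $u=u(S)$. There are two cases.

- If $S$ has $u/12$ disjoint pairs with $J\ge\gamma$, Hölder's inequality bounds the integral by the product over these pairs of $(\int\sqrt{\tau_{z_i}\tau_{z_{i'}}})^{2/N}$.
- If $u\gamma\le m\le N$, it bounds the integral by the product over the impure points of $(\int\tau_k^{1-1/\gamma}\tau_{z_i}^{1/\gamma})^{\gamma/N}$.

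In either case Lemma 3 gives the bound $e^{-c\epsilon\gamma u}$. With (5) and (7),
$$\log\mathbb Ee^{t\bar H(1-\epsilon)}\le CLn_*-cALu.\tag{9}$$

**Step 3. Parts (a) and (c).** We use Jensen's inequality in the form
$$\log\mathbb Ee^{\alpha X}\le(\alpha/\alpha')\log\mathbb Ee^{\alpha'X},\qquad0<\alpha\le\alpha'.\tag{10}$$
When $d=0$ we have $H(\omega)=\omega H(1)$, so $(1-\omega)\bar H(1)=t\bar H(\omega)+O(t^2p^2)$. Part (a) follows from (9) and (10). Part (c) follows from (7) with $\omega=1+\theta$.

**Step 4. A bound at $\omega=2$.** Let $d>0$ and condition on the points of $S^\circ$. In $\mathbb Ee^{H(2)/2}$ the densities $f_{z_i}$ cancel, leaving a Lebesgue integral over the $p\times b$ matrix $X$ of points in $B$. This integral is affine invariant, so assume $\bar x_{S^\circ}=0$ and $W^\circ=I$.

Then $W=I+XQX^\top$, where $Q=2I-4\mathbf 1\mathbf 1^\top/v$ and $\det Q=2^bd/v$. With $\Gamma_p$ the multivariate gamma function,
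$$\int\det(I+XX^\top)^{-x/2}\,\mathrm dX=\pi^{pb/2}\,\frac{\Gamma_p((x-b)/2)}{\Gamma_p(x/2)}.$$
Writing $\rho(x)=\log\Gamma_p(x/2)-\frac{px}2\log\frac x{2e}$, we obtain
$$\log\mathbb Ee^{H(2)/2}=\frac p2\log\frac vd+\rho(d/2)-\rho(d/2+b).$$
Since $|\rho'(x)|\le Cp^2/x$ for $x\ge4p$,
$$\log\mathbb Ee^{\bar H(2)/2}\le Cbp^2/m.\tag{11}$$

**Step 5. Parts (b) and (d).** For (b), take $\epsilon$ from Step 2. For (d), take $\epsilon=4\theta$. Convexity gives, respectively,
$$\bar H(1)\le\frac{\bar H(1-\epsilon)+\epsilon\bar H(2)}{1+\epsilon},\qquad-\bar H(1)\le\frac{-\bar H(1+\epsilon)+\epsilon\bar H(2)}{1-\epsilon}.$$
Multiply by $\theta$, exponentiate and apply the Cauchy–Schwarz inequality. The coefficient $2\theta/(1\pm\epsilon)$ of the first term lies in $[|t|/3,|t|]$. By (10), that term is controlled by (9) in case (b) and by (7) in case (d). By (10), (11) and (5), the second term contributes at most $C\theta^2bp^2/m\le CLb$. ∎

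### A.3 Proof of Lemma 2

By (3), any family of seeds contains at most $m/100$ points.

**Step 1. Clusters have no gap.** Fix $k$ and a family of seeds, and condition on the observations in the seeds. The remaining points of $C_k$ are independent with law $P=f_k$.

Suppose first that $P(Q_a(r_0))\le0.6$ for all $a$. At most one of the disjoint sets $Q_a(1/2)$ has measure above $1/2$. Applying (F3) to the others, after translation, gives
$$\sum_aP(Q_a(r_0))\le0.6+Cr_0\le0.7.$$
By Hoeffding's inequality, the first condition in (1) has probability at most $e^{-cm}$.

Suppose next that $P(Q_a(r_0))>0.6$ for some $a$, and use coordinates in which $P$ is standard. Each slab $\{|g_{ab}|<r_0\}$ has half-width at least $1/2$, so $g_{ab}$ is $2r_0$-Lipschitz. Thus $Q_a(1/2)$ contains the $1/(8r_0)$-neighbourhood of $Q_a(1/4)$.

Let $O$ be the complement of $Q_a(1/2)$, and let $F=Q_a(1/2)\setminus Q_a(1/4)$. By (F4), $P(F)\ge e^\lambda P(O)$ with $\lambda=c/r_0^2$. Hence $\int e^{\lambda(1_O-1_F)}\,\mathrm dP\le1$. Now $M_*$ is at most the number of points in $O$, and $M_0(1/4)$ is at least the number in $F$. The second condition in (1) therefore has probability at most
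$$e^{-\lambda m/(8\gamma)}\le\exp\{-cm/(\sqrt AL)\}.$$

There are at most $\exp\{CA\bar Kq\log(e+n/q)\}$ choices of $k$ and the seeds. By (3), some cluster has a gap with probability at most $1/(4n)$.

**Step 2. Seeds from true clusters classify well.** Fix two disjoint seeds in each cluster. By (F2), with probability at least $1-1/(8n)$, every one of these seeds $T\subset C_k$ satisfies
$$\tfrac12\Sigma_k\preceq\widehat\Sigma_T\preceq2\Sigma_k,\qquad\|\Sigma_k^{-1/2}(\bar x_T-\mu_k)\|\le1.\tag{12}$$

Fix $k$ and one of its seeds $T$. Condition on the observations in $T$ and in the other clusters, and suppose that the seeds so revealed satisfy (12). Let $T'$ be a seed of a cluster $l$ with $D_{kl}\ge\gamma$. The denominator of $g_{TT'}$ is at least $(\sqrt\gamma-2)^2/2\ge\gamma/4$. Under $f_k$, both the variance and the squared mean of $g_{TT'}(x)$ are then at most $8/\gamma$.

Call a point of $C_k\setminus T$ *$r$-atypical* if $|g_{TT'}(x_i)|\ge r$ for some such $T'$. For $r\in\{r_0,1/4\}$, these events are conditionally independent across points, each with probability at most $4Ke^{-cr^2\gamma}$.

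We have $K\le\bar K\le n/m\le e^L$, $r_0^2\gamma=\sqrt AL$ and $\gamma\ge AL$. A binomial variable with mean $\mu$ exceeds $x>0$ with probability at most $(e\mu/x)^x$. So, except with probability $2e^{-cm/\bar K}$,
$$\#\{r_0\text{-atypical}\}\le\frac m{100\bar K},\qquad\#\{\tfrac14\text{-atypical}\}\le\frac m{16\bar K\gamma}.\tag{13}$$
By (3), the bounds (13) hold for all $2K$ seeds with probability at least $1-1/(4n)$.

**Step 3. Irregular sets have a gap.** Assume (13). Let $S$ be irregular, with $|S|\ge m$ and $u=u(S)>m/\gamma$. Remove a maximal family of disjoint pairs with $J\ge\gamma$, and call the remainder $S^*$. Fewer than $u/6$ points are removed, so $|S^*\setminus C_k|\ge5u/6$ for every $k$.

Thus $S^*$ meets between $2$ and $\bar K$ clusters. By maximality and (2), any two of them satisfy $D_{kl}\ge\gamma$. From each, choose the seed containing fewer points of $S^*$. At least half of each $S^*\cap C_k$ lies outside the chosen seed, and its typical points lie in the corresponding region. By (13),
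$$M_0(r_0)\le\frac u6+\frac m{100}\le\frac{|S'|}4,\qquad M_0(1/4)\le\frac u6+\frac m{16\gamma},\qquad M_*\ge\frac{5u}{12}-\frac m{16\gamma}.$$
These inequalities imply (1). ∎

### A.4 Proof of Theorem 1

**Step 1. Reduction to regular classes.** In case (i), on the event of Lemma 2, the true partition $\mathcal C$ is listed and every listed class is regular. In case (ii) this always holds, because removing a maximal family of disjoint pairs from different clusters leaves a subset of one cluster.

Fix a partition $\mathcal S$ into $K'$ regular classes of size at least $m$. Let $U$ be the set of all impure points and $u=|U|$. The *core* of a class is its intersection with its dominant cluster. Let $r$ be the number of classes whose dominant cluster also dominates another class, so that $r=0$ or $r\ge2$.

A cluster that dominates no class lies in $U$. Hence
$$K'-K\ge r/2-u/m.\tag{14}$$
If $r=0$ and $u<m/100$, dominance is a bijection between classes and clusters, and $\mathcal S$ satisfies the conclusion. Call every other such partition *bad*. With $F(u)=u\log\{en^2/(mu)\}$ and $F(0)=0$, a bad partition satisfies
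$$F(u)\le6L\max(u,m/100)\le6Lu+0.03Lmr.\tag{15}$$

**Step 2. The penalty.** Let $n_{ka}=|C_k\cap S_a|$. Then
$$\mathrm{pen}(\mathcal S)-\mathrm{pen}(\mathcal C)=mL(K'-K)+\sum_{k,a}n_{ka}\log\frac{|C_k|}{n_{ka}}-\sum_{k,a}n_{ka}\log\frac{|S_a|}{n_{ka}}.$$
The first sum is at least
$$\mathcal H=\sum_{\text{cores}}n_{ka}\log\frac{|C_k\setminus U|}{n_{ka}}\ge0.$$
In the second sum the cores contribute at most $u$. By Jensen's inequality the other cells contribute at most $u\log(Kn/u)$. That sum is therefore at most $F(u)$. By (14) and (15),
$$\mathrm{pen}(\mathcal S)-\mathrm{pen}(\mathcal C)\ge\mathcal H+0.4Lmr-7Lu.\tag{16}$$

**Step 3. The likelihood.** Match $S_a$ with $C_k$ if $C_k$ dominates only $S_a$, and both $|S_a\setminus C_k|$ and $|C_k\setminus S_a|$ are at most $m/2$. Whenever $C_k$ dominates only $S_a$, both differences lie in $U$. So there are at most $r+5u/m$ unmatched classes, and at most $r+5u/m$ unmatched clusters.

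Put $\mathcal Z=\sum_aZ(S_a)-\sum_kZ(C_k)$. For each matched pair, subtract $Z(S_a\cap C_k)$ from both corresponding terms. Each of the two sums still has independent terms. The Cauchy–Schwarz inequality and Lemma 1 give
$$\log\mathbb Ee^{\theta\mathcal Z/2}\le CL(u+mr)-cALu.$$

The inequality $\mathrm{Crit}(\mathcal S)\le\mathrm{Crit}(\mathcal C)$ is equivalent to
$$\frac{\theta\mathcal Z}2\ge\frac{\sqrt A}{2000}\{\mathrm{pen}(\mathcal S)-\mathrm{pen}(\mathcal C)\}.$$
By Markov's inequality and (16), for large $A$ its probability is at most $\exp\{-\mathcal H-20L(u+mr)\}$.

**Step 4. The union bound.** Given $(u,r)$, a partition is determined by four choices:

- the set $U$, in $\binom nu$ ways;
- the dominant cluster and core size of each of the $r$ classes, in at most $n^{2r}$ ways;
- these cores themselves, in at most $e^{\mathcal H}$ ways, where $\mathcal H$ is fixed by the preceding choices;
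- the classes receiving the points of $U$, in at most $(n/m)^u$ ways.

By (15) and $m\ge C_0\log n$, the factors other than $e^{\mathcal H}$ multiply to at most $e^{7L(u+mr)}$. The probability that some bad partition does at least as well as $\mathcal C$ is thus at most
$$\sum_{u\ge m/100\text{ or }r\ge2}e^{-13L(u+mr)}\le Ce^{-m/10}\le\frac1{2n}.\qquad∎$$

### A.5 Proof of Theorem 2

Let $P_0=\mathcal N(0,I)^{\otimes n}$, and let $P_1$ be an average of admissible two-component laws. Every estimator has worst-case error at least $\{1-\frac12\sqrt{\chi^2(P_1,P_0)}\}/2$. It suffices to obtain $\chi^2\le0.16$. For symmetric $B,B'$ of norm less than one, direct integration of the densities gives
$$\int\frac{\mathcal N(0,I+B)\,\mathcal N(0,I+B')}{\mathcal N(0,I)}=\det(I-BB')^{-1/2}.\tag{17}$$

**Part (a).** Assume that $p$ is even. Otherwise leave one coordinate as pure noise, which changes only constants.

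Let $\Lambda=\operatorname{diag}(I_{p/2},-I_{p/2})$ and $R=O\Lambda O^\top$, with $O$ Haar distributed on $SO(p)$. Independently, let $S$ be a uniform $m$-subset of $[n]$. Put $\varrho=m/n=e^{1-L}$ and $\alpha_i=1_S(i)-\varrho$. For a small absolute constant $\epsilon$, draw
$$x_i\sim\mathcal N(0,I+a\alpha_iR),\qquad a^2=\epsilon\psi/p.$$
The assumptions give $a^2\le2\epsilon$ and $ma^4\le4\epsilon^2L^2$. The inequality $\phi_i\ge\pi_i^2/2$ of Section A.1 gives $\Delta^2\ge cpa^2=c\epsilon\psi$.

Let primes denote an independent copy. Put $s_k=\sum_i(\alpha_i\alpha_i')^k$ and $t_k=\operatorname{tr}\{(RR')^k\}$. Expanding the logarithm of (17) and applying the Cauchy–Schwarz inequality,
$$(1+\chi^2)^2\le\mathbb E\exp(a^2s_1t_1)\cdot\mathbb E\exp\Big(\sum_{k\ge2}a^{2k}s_kt_k/k\Big).\tag{18}$$

By invariance, take $R'=\Lambda$. Then $t_k$ is a $2k\sqrt p$-Lipschitz function of $O$, and $|t_k|\le p$. Since $R$ and $-R$ have the same law, $\mathbb Et_k=0$ for odd $k$. Also,
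$$\mathbb Et_2=p(\mathbb ER_{11}^2-\mathbb ER_{12}^2)\le\frac{2p}{p+2}\le2.$$
With $X=|S\cap S'|$, we have $s_1=X-m\varrho$, and $|s_k|\le s_2\le\min(m,X+3m\varrho)$ for $k\ge2$.

*The second factor in (18).* Given $S$ and $S'$, (F5) bounds it by
$$\exp\{C(a^4s_2+pa^8s_2+a^8s_2^2)\}\le e^{\lambda s_2},\qquad\lambda=C\epsilon^2L^4/m\le L/2.$$
Here we used $\max(p,L^3)\le m$. By (F6),
$$\log\mathbb Ee^{\lambda s_2}\le4m\varrho\lambda e^\lambda\le C\epsilon^2L^4e^{-L/2}\le C\epsilon^2.$$

*The first factor in (18).* The variable $\xi=a^2t_1$ is centred and sub-Gaussian with variance proxy $Ca^4$, and $|\xi|\le\epsilon\psi$. By (F6), the factor is at most $\mathbb E\exp(m\sigma^2\xi^2)$, where $\sigma^2$ is chosen as follows.

- If $p\sqrt{L/m}\ge L$, take $\sigma^2=C/L$. In this case $ma^4\le4\epsilon^2L$.
- Otherwise $|\xi|\le2\epsilon L\le L/2$, and we take $\sigma^2=\varrho e^{L/2}$.

In both cases $m\sigma^2a^4\le C\epsilon^2$, so the factor is at most $1+C\epsilon^2$. Hence $\chi^2\le C\epsilon^2\le0.16$ for small $\epsilon$.

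**Part (b).** Let $w$ be uniform on the unit sphere and let $0<\eta<1$. Draw the first $m$ observations from $\mathcal N(0,I-\eta ww^\top)$ and the rest from $\mathcal N(0,I)$. Then $\Delta\to\infty$ as $\eta\to1$.

The variable $\langle w,w'\rangle^2$ has law $\mathrm{Beta}(1/2,(p-1)/2)$. By (17) and the bounds $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$,
$$1+\chi^2\le\mathbb E(1-\langle w,w'\rangle^2)^{-m/2}=\frac{\Gamma(\frac{p-1-m}2)\,\Gamma(\frac p2)}{\Gamma(\frac{p-m}2)\,\Gamma(\frac{p-1}2)}\le\sqrt{\frac{p-1}{p-2-m}}\le\sqrt{\frac97}<1.16,$$
because $1\le m\le p/10$. ∎

## References

[1] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50, 2022.

[2] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[3] D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

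[4] X. Chen, A. Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

[5] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67, 2020.

[6] A. Bakshi, P. Kothari. Outlier-robust clustering of non-spherical mixtures. Preprint, 2020.

[7] I. Diakonikolas, S. Hopkins, D. Kane, S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. Preprint, 2020.

[8] C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A* 62, 2000.

[9] N. Verzelen, E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.* 45, 2017.

[10] H. Qing. Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

[11] X. Liu, H. Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

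[12] É. Gassiat, Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[13] A. J. Scott, M. J. Symons. Clustering methods based on likelihood ratio criteria. *Biometrics* 27, 1971.

[14] C. Biernacki, G. Celeux, G. Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 2000.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[17] R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34, 1999.

[18] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

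[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[21] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
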